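# Ideal spatial adaptation of a multidimensional wavelet estimator, with no logarithmic loss at most points

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate a bounded function on $[0,1)^d$ and compare the pointwise mean squared error with the bias–variance bound of the best dyadic window at the same point. At a prescribed point, the ratio of the two can be forced to be of order $\ln n$. We construct a wavelet estimator for which the set of points where the ratio exceeds $t$ has Lebesgue measure at most $Ce^{-ct}$, uniformly in the function and in $n$. No smoothness is assumed. The construction needs known bounds on the function and on the noise level, and two nearly independent sub-Gaussian estimates of the wavelet coefficients. In Gaussian white noise these exist and the exponential tail is optimal. The inequality extends to all measures of dyadic lower dimension greater than $d/2$. For an unknown measure of dimension in $(0,d/2)$, or with only one sub-Gaussian estimate, the best ratio that can be guaranteed at most points is of order $\ln\ln n$. We give applications to regression and conditional density estimation under exponential $\alpha$-mixing with bounded pair densities.

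**AMS 2000 subject classifications:** 62G07, 62G08, 62G20.

**Keywords and phrases:** Pointwise mean squared error, Spatial adaptation, Oracle inequality, Wavelet methods, Dependent observations.

## 1. Introduction

A spatially adaptive estimator should smooth at each point as if it knew the regularity of the unknown function $f$ there. Donoho and Johnstone (1994) expressed this goal as a comparison with an oracle. For the pointwise mean squared error, the natural oracle chooses the best window at each point. Goldenshluger and Nemirovski (1997) and Lepski *et al.* (1997) showed that it can be matched up to a logarithmic factor. At a prescribed point this factor is necessary (Lepski, 1990; Brown and Low, 1996).

Chesneau and Navarro (2017) gave a general multidimensional result for term-by-term thresholding. It requires only moment and tail bounds on the estimated coefficients, and so it covers dependent data. In their applications, local smoothness $s$ yields the rate $(\ln n/n)^{2s/(2s+d)}$. Logarithms also appear in the locally adaptive results of Gach *et al.* (2013), Bertin and Klutchnikoff (2017), Ročková and Rousseau (2021), Xu *et al.* (2026) and Banerjee and Sarkar (2026).

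The logarithm can be removed for integrated errors over smoothness classes. See Lepski *et al.* (1997), Hall *et al.* (1999) and Cai (1999), and Cai and Low (2005) for errors integrated over shrinking neighborhoods. An integrated error, however, is governed by the rough parts of $f$. It can be optimal while the estimator is far from the oracle on most of the domain. This leaves a basic question: for a given function, at how many points must the logarithm be paid?

We answer this question without any smoothness assumption. Suppose that $f$ is bounded and that two nearly independent sub-Gaussian estimates of its wavelet coefficients are available, with known constants. We construct an estimator $\hat f$ such that
$$\int_{[0,1)^d}\exp\left(c\,\frac{E\big((\hat f(x)-f(x))^2\big)}{r_n(f,x)}\right)dx\le 2,$$
where $r_n(f,x)$ is the bias–variance bound of the ideal dyadic window at $x$, and $c>0$ depends neither on $f$ nor on $n$. Thus the price of adaptation is $O(\ln(1/\epsilon))$ outside a set of measure $\epsilon$. It is also $O(\ln n)$ everywhere. We know of no earlier pointwise oracle inequality of this kind.

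We also locate the limits of this phenomenon. In white noise, the exponential tail cannot be improved. Lebesgue measure may be replaced by an unknown measure of dyadic lower dimension $\delta>d/2$, whereas for $0<\delta<d/2$ the price at most points is of exact order $\ln\ln n$. The same order appears, even for Lebesgue measure, when only one sub-Gaussian estimate is available. Tail bounds on a single estimate therefore cannot give our inequality. The case $\delta=d/2$ is not settled here.

Section 2 describes the basis and the oracle. Section 3 contains the estimator and the upper and lower bounds. Section 4 treats the two models studied by Chesneau and Navarro (2017). All proofs are in Section 5.

## 2. Multidimensional wavelet bases and ideal risk

Let $I=[0,1)^d$. The letters $P$ and $Q$ denote half-open dyadic subcubes of $I$. A cube $Q$ of side $2^{-j}$ has level $j(Q)=j$ and has $2^d$ children. The cube of level $j$ containing $x$ is $Q_j(x)$. We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, $\mathbb P$ for probability, and $\mathrm{Leb}$ for Lebesgue measure.

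Fix an integer $R\ge1$. Let $\mathcal P$ be the space of polynomials of degree less than $R$, let $q=\dim\mathcal P$, and let $\Phi=(\Phi_1,\dots,\Phi_q)$ be an orthonormal basis of $\mathcal P$ in $\mathbb L_2(I)$. Consider the functions that vanish outside $Q$, agree with an element of $\mathcal P$ on each child of $Q$, and are orthogonal to $\mathcal P$. They form a space of dimension $D=(2^d-1)q\ge d$. Rescaling an orthonormal basis for $Q=I$ gives orthonormal bases $\Psi_Q=(\Psi_{Q,1},\dots,\Psi_{Q,D})$ with
$$|\Psi_Q(x)|\le C2^{j(Q)d/2}\mathbf 1_Q(x).$$
These are multiwavelets in the sense of Alpert (1993). The case $R=1$ is the Haar system.

For a bounded Borel function $f$, set $\theta_*=\int f\Phi$ and $\theta_Q=\int f\Psi_Q$, and define
$$f_j(x)=\langle\theta_*,\Phi(x)\rangle+\sum_{0\le i<j}\langle\theta_{Q_i(x)},\Psi_{Q_i(x)}(x)\rangle .\tag{2.1}$$
The local approximation error
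$$\Delta_j(x)=\inf_{g\in\mathcal P}\ \sup_{y\in Q_j(x)}|f(y)-g(y)|$$
is nonincreasing in $j$. On $Q_j(x)$, the function $f_j$ is the least squares projection of $f$ on $\mathcal P$, and this projection is bounded for the supremum norm. Together with Bessel's inequality, this gives
$$|f_j(x)-f(x)|\le C\Delta_j(x),\qquad \sum_{Q\subseteq Q_j(x)}|\theta_Q|^2\le 2^{-jd}\Delta_j(x)^2.\tag{2.2}$$

Let $J\ge1$ be a finest level, with $2^{Jd}\le n$. For $t\ge1$, put
$$r_n(f,x,t)=\min_{0\le j\le J}\Big(\Delta_j(x)^2+t\,\frac{2^{jd}}n\Big),\qquad r_n(f,x)=r_n(f,x,1).$$
We call $r_n(f,x)$ the *ideal risk*. It is the dyadic form of the ideal window bound of Goldenshluger and Nemirovski (1997). Note that $1/n\le r_n(f,x)\le r_n(f,x,t)\le t\,r_n(f,x)$.

For $0<s\le R$, we write $f\in\mathcal C^s(x,M)$ if some $g\in\mathcal P$ satisfies $|f(y)-g(y)|\le M|y-x|_\infty^s$ for all $y\in I$. This is the usual pointwise Hölder condition. It is stronger than the coefficient condition of Chesneau and Navarro (2017), and we use it only to turn oracle inequalities into rates.

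Finally, for $0<\delta\le d$ and $A\ge1$, let $\mathcal M(\delta,A)$ be the set of probability measures $\mu$ on $I$ such that
$$\mu(Q)\le A\,2^{-\delta(j(Q)-j(P))}\mu(P)\qquad\text{whenever }Q\subseteq P.$$
We say that such a measure has dyadic lower dimension at least $\delta$. Lebesgue measure belongs to every $\mathcal M(\delta,A)$. The uniform measure on an axis-parallel slice of $I$ of dimension $\delta$ belongs to $\mathcal M(\delta,1)$.

## 3. Main theorems

Consider a statistical model with an unknown function $f$ such that $|f|\le B$, where $B$ is known. The risk of an estimator $\tilde f$ is $\mathcal R(\tilde f,f)(x)=E((\tilde f(x)-f(x))^2)$.

Let $\theta=(\theta_*,(\theta_Q)_{j(Q)<J})\in\mathbb R^p$, where $p=q2^{Jd}$. Let $\hat\theta'$ and $\hat\theta''$ be two estimates of $\theta$, and let $\sigma>0$ be a known constant. For each cube $P$ with $j(P)<J$, define
$$T(P)=\frac n{\sigma^2}\sum_{Q\subseteq P,\ j(Q)<J}\omega_{j(Q)-j(P)}\,\langle\hat\theta'_Q,\hat\theta''_Q\rangle,\qquad \omega_m=\frac{2^{-md/2}}{m+1}.$$
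With $\kappa=100D$, let $\hat\jmath(x)$ be the smallest maximizer of
$$j\longmapsto\sum_{0\le i<j}\big(T(Q_i(x))-\kappa\big),\qquad j\in\{0,\dots,J\}.$$
Let $\hat f_j$ be (2.1) with $\hat\theta'$ in place of $\theta$. Our estimator is
$$\hat f(x)=\max\big(-B,\min(B,\hat f_{\hat\jmath(x)}(x))\big).\tag{3.1}$$

**Theorem 3.1.** *Suppose that $\xi'=\sqrt n(\hat\theta'-\theta)/\sigma$ and $\xi''=\sqrt n(\hat\theta''-\theta)/\sigma$ have the following properties.*

**(a)** *For $\xi\in\{\xi',\xi''\}$ and all $v\in\mathbb R^p$ with $|v|_\infty\le2\ln n$, we have $E(e^{\langle v,\xi\rangle})\le2e^{|v|^2/2}$.*

**(b)** *The law of $(\xi',\xi'')$ is within total variation distance $1/n$ of the product of its two marginals.*

*Then there is a nonrandom function $\pi_n:I\to[1,J+1]$, depending on $f$, such that*
$$\mathcal R(\hat f,f)(x)\le C\,r_n(f,x,\pi_n(x))\qquad\text{for every }x\in I,\tag{3.2}$$
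*and such that, for every $\delta\in(d/2,d]$, $A\ge1$ and $\mu\in\mathcal M(\delta,A)$,*
$$\mu\{x:\pi_n(x)>t\}\le C'e^{-ct}\qquad\text{for all }t\ge0.\tag{3.3}$$
*Here $C$ depends only on $(d,R,\sigma,B)$, and $C',c>0$ depend only on $(d,R,\delta,A)$. In particular, for some $c'>0$ depending only on these six parameters,*
$$\int_I\exp\left(c'\,\frac{\mathcal R(\hat f,f)(x)}{r_n(f,x)}\right)\mu(dx)\le2.$$

**Corollary 3.1.** *Suppose in addition that $2^{Jd}\ge n/(\ln n)^{10}$, and fix $s_0\in(0,R]$. For $n\ge n_0(s_0,d)$, whenever $s\in[s_0,R]$ and $f\in\mathcal C^s(x,M)$,*
$$\mathcal R(\hat f,f)(x)\le C(1+M^2)\left(\frac{\pi_n(x)}n\right)^{2s/(2s+d)}.$$

The parameters $s$ and $M$ may vary with $x$ in an arbitrary way. Outside a set of any prescribed positive measure, $\hat f$ attains the rate $n^{-2s/(2s+d)}$ of an estimator that knows $s$.

**Remark 3.1** (On the estimator). The statistic $T(P)$ tests whether $f$ is close to a polynomial on $P$. It uses all finer levels, including coefficients far too small to be estimated individually. Its weights decay fast enough to keep the noise bounded. They decay more slowly than volume, so a cube in which the test sees no signal has few points affected by large coefficients at much finer levels.

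The separate ingredients are classical: weighted quadratic tests (Ingster and Suslina, 2003), sample splitting for quadratic functionals (Bickel and Ritov, 1988) and cumulative sums (Page, 1954).

For the lower bounds, consider the white noise model
$$dY(x)=f(x)\,dx+n^{-1/2}dW(x),\qquad J=\lfloor(\log_2n)/d\rfloor.\tag{3.4}$$
Theorem 3.1 applies to it with $\sigma=\sqrt2$. Indeed, if $\hat\theta$ is the vector of empirical coefficients and $G$ is an independent standard Gaussian vector, then the two estimates $\hat\theta\pm n^{-1/2}G$ are independent. Averaging $\hat f$ over $G$ removes the randomization and does not increase the risk.

The first lower bound shows that the exponential tail is optimal.

**Theorem 3.2.** *In model (3.4), there are $c,C,n_0>0$ depending only on $d$ with the following property. For $n\ge n_0$, $1\le t\le c\ln n$ and any estimator $\tilde f$, there is $f$ with $|f|\le1$ such that*
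$$\mathrm{Leb}\{x:\mathcal R(\tilde f,f)(x)\ge t\,r_n(f,x)\}\ge e^{-Ct}.$$

The second shows that the threshold $d/2$ cannot be lowered, and that the second estimate cannot be dispensed with.

**Theorem 3.3.** *(i) Let $0<\delta<d/2$. There are $A,c,n_0>0$ such that, for $n\ge n_0$ and any estimator $\tilde f$ in model (3.4), some $f$ with $|f|\le1$ and some $\mu\in\mathcal M(\delta,A)$ satisfy*
$$\mu\{x:\mathcal R(\tilde f,f)(x)\ge c(\ln\ln n)\,r_n(f,x)\}\ge1/4.\tag{3.5}$$

*(ii) Let $0<\eta\le1$. There are $c,n_0>0$ and, for each $n\ge n_0$, a random function $Z$ independent of $W$ with*
$$E\big(e^{\int gZ}\big)\le e^{\eta^2\|g\|_2^2/2}\qquad\text{for all }g\in\mathbb L_2(I),$$
*such that every estimator $\tilde f$ has at least one of the following two properties.*

- *When $f=0$ and $dW$ is replaced by $dW+Z\,dx$ in (3.4), its risk is at least $n^{1/4}r_n(0,x)$ on a set of Lebesgue measure at least $1/4$.*
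- *In model (3.4) itself, (3.5) holds with $\mu=\mathrm{Leb}$ for some $f$ with $|f|\le1$.*

Under both noises in (ii), the empirical coefficients satisfy (a) with $\sigma^2=1+\eta^2$. So any procedure that stays within a power of $\ln n$ of the ideal risk under this tail condition alone loses a factor of order at least $\ln\ln n$ on a quarter of the cube for some $f$, even in pure white noise.

In both parts of Theorem 3.3, the order $\ln\ln n$ is exact. It is attained by dyadic tree pruning as in Donoho (1997), with a constant penalty per node.

**Proposition 3.1.** *Suppose only that $\xi'$ satisfies (a). There are an estimator $\check f$, based on $\hat\theta'$ alone, and a nonrandom function $\check\pi_n\ge1$ for which (3.2) holds and*
$$\mu\{x:\check\pi_n(x)>t\}\le C'(\ln n)e^{-ct}$$
*for every $\delta\in(0,d]$, $A\ge1$, $\mu\in\mathcal M(\delta,A)$ and $t\ge0$. The constants have the same dependence as in Theorem 3.1.*

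## 4. Applications of Theorem 3.1

In both applications, $\hat\theta'$ and $\hat\theta''$ come from the first and last thirds of the sample. The constants in the assumptions are taken as known.

### 4.1. Regression with dependent observations

**Model.** We observe $n$ consecutive terms of a strictly stationary process $(X_i,Y_i)_{i\in\mathbb Z}$ with $Y_i=f(X_i)+\epsilon_i$. The variable $X_i$ is uniform on $I$, and $\epsilon_i$ is centered and independent of $X_i$.

**Assumptions.** We use those of Chesneau and Navarro (2017, Section 4.1). For some positive constants $K$, $B$ and $b$:

**(A1)** $E(e^{t\epsilon_0})\le Ke^{Kt^2}$ for all real $t$.

**(A2)** $|f|\le B$.

**(A3)** For all $m\ge1$, the pair $(X_0,X_m)$ has a density bounded by $K$.

**(A4)** The strong mixing coefficients of the observed process satisfy $\alpha_m\le Ke^{-bm}$.

**Wavelet estimator.** Let $J$ be the largest integer with $2^{Jd}\le n/(\ln n)^9$. Put $n_1=\lfloor n/3\rfloor$ and $\bar Y_i=Y_i\mathbf 1_{\{|Y_i|\le\ln n\}}$. Obtain $\hat\theta'$ from
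$$\frac1{n_1}\sum_{i=1}^{n_1}\bar Y_i\Phi(X_i),\qquad\frac1{n_1}\sum_{i=1}^{n_1}\bar Y_i\Psi_Q(X_i)$$
by rounding each coordinate down to a multiple of $n^{-2}$. Obtain $\hat\theta''$ in the same way from the last $n_1$ observations. Let $\hat f$ be (3.1).

**Proposition 4.1.** *Under (A1)–(A4), there are $\sigma$ and $n_0$, depending only on $(d,R,K,B,b)$, such that (a) and (b) hold for $n\ge n_0$. Hence Theorem 3.1 and Corollary 3.1 apply to $\hat f$.*

For pointwise Hölder functions, this replaces the factor $\ln n$ in Proposition 4.1 of Chesneau and Navarro (2017) by $\pi_n(x)$, which has a bounded exponential moment.

### 4.2. Conditional density estimation

**Model.** We observe $n$ consecutive terms of a strictly stationary process $X_i=(X_i^*,X_i^o)\in I$, where $X_i^o$ has $d^o\in\{1,\dots,d-1\}$ coordinates. Let $f$ and $f^o$ be the densities of $X_0$ and $X_0^o$. The target is $g(x)=f(x)/f^o(x^o)$, where $x=(x^*,x^o)$.

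**Assumptions.** We assume (A3), (A4) and the following condition.

**(B)** $f\le B$ and $c_0\le f^o\le B$, with $c_0>0$.

Under (B), independent observations satisfy (A3) and (A4).

**Wavelet estimator.** Construct $\hat f$ and $\hat f^o$ as in Section 4.1 with $Y_i=1$, in dimensions $d$ and $d^o$. Set $\hat g(x)=\hat f(x)/\max(\hat f^o(x^o),c_0)$.

**Proposition 4.2.** *Assume (A3), (A4) and (B), and fix $s_0\in(0,R]$. For a suitable constant $\sigma$ and all large $n$, there is a function $\pi_n\ge1$ with $\mathrm{Leb}\{\pi_n>t\}\le Ce^{-ct}$ for all $t\ge 0$, such that*
$$E\big((\hat g(x)-g(x))^2\big)\le C(1+M^2)\left(\frac{\pi_n(x)}n\right)^{\min\left(\frac{2s}{2s+d},\,\frac{2s^o}{2s^o+d^o}\right)}$$
*whenever $f\in\mathcal C^s(x,M)$, $f^o\in\mathcal C^{s^o}(x^o,M)$ and $s,s^o\in[s_0,R]$. The constants $C,c>0$ depend only on $(d,R,K,B,b,c_0)$.*

## 5. Proofs

Constants denoted by $C$ may differ between occurrences and never depend on $n$, $f$ or $x$. The risk of a clipped estimator is at most $4B^2$, and $r_n\ge1/n$. We may therefore assume that $n$ is large.

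### 5.1. Auxiliary results

Put $z=\sqrt n\,\theta/\sigma$, $w_Q=|z_Q|^2$, $y'=z+\xi'$ and $y''=z+\xi''$. By (a) and Markov's inequality, for any unit vector $v$ and any $u\ge0$,
$$\mathbb P(|\langle v,\xi\rangle|>u)\le4\exp\big(-\min(u,\ln n)^2/2\big).\tag{5.1}$$
Condition (a) also gives $E(\langle v,\xi\rangle^4)\le C$. Set $\rho_n=(4p+8)e^{-(\ln n)^2/2}$. Since $p\le qn$, this tends to zero faster than any power of $1/n$.

**Lemma 5.1.** *Let $\Lambda$ be a diagonal matrix with entries in $[0,1]$. If $\xi$ satisfies (a), then*
$$E\big(e^{|\Lambda\xi|^2/4}\mathbf 1_{\{|\xi|_\infty\le\ln n\}}\big)\le4e^{\operatorname{tr}(\Lambda^2)/2}.\tag{5.2}$$
*If $\xi'$ and $\xi''$ are independent and satisfy (a), then, with $S=\langle z,\Lambda z\rangle$ and for all $u\ge0$,*
$$\mathbb P\big(|\langle y',\Lambda y''\rangle-S|>S/2+\operatorname{tr}(\Lambda^2)+3u\big)\le24e^{-u/2}+\rho_n.\tag{5.3}$$

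*Proof.* We use a truncated form of Gaussian linearization (compare Hsu *et al.*, 2012). Let $G$ be an independent standard Gaussian vector in $\mathbb R^p$. For a fixed vector $v$ with $|v|_\infty\le\ln n$,
$$E\big(e^{\langle G,v\rangle}\mathbf 1_{\{|G|_\infty\le2\ln n\}}\big)=e^{|v|^2/2}\,\mathbb P(|G+v|_\infty\le2\ln n)\ge\tfrac12e^{|v|^2/2}.$$
Take $v=\Lambda\xi/\sqrt2$, and integrate first in $\xi$ using (a). The left side of (5.2) is then at most
$$4E\big(e^{|\Lambda G|^2/4}\big)=4\prod_i(1-\Lambda_{ii}^2/2)^{-1/2}\le4e^{\operatorname{tr}(\Lambda^2)/2}.$$

For (5.3), expand
$$\langle y',\Lambda y''\rangle-S=\langle\Lambda z,\xi'\rangle+\langle\Lambda z,\xi''\rangle+\langle\xi',\Lambda\xi''\rangle.$$
We have $|\Lambda z|^2\le S$. By (5.1), each linear term is at most $\sqrt{Su}\le S/4+u$ in absolute value, except with probability $4e^{-u/2}+4e^{-(\ln n)^2/2}$.

Conditioning on $\xi''$, and applying (a) and then (5.2), gives
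$$E\big(e^{\pm\langle\xi',\Lambda\xi''\rangle/2}\mathbf 1_{\{|\xi''|_\infty\le\ln n\}}\big)\le8e^{\operatorname{tr}(\Lambda^2)/2}.$$
So the bilinear term is at most $\operatorname{tr}(\Lambda^2)+u$ in absolute value, except with probability $16e^{-u/2}+4pe^{-(\ln n)^2/2}$. Adding the three bounds proves (5.3). $\square$

For a fixed $x$, write $w_j=w_{Q_j(x)}$. Let $\tau$ be the smallest $j<J$ with $n\Delta_j(x)^2\le\sigma^22^{jd}$, and let $\tau=J$ if there is none. Then
$$\frac{2^{\tau d}}n\le Cr_n(f,x),\qquad\sum_{Q\subseteq Q_\tau(x),\ j(Q)<J}w_Q\le1.\tag{5.4}$$
The second inequality follows from (2.2). For the first, every $j\ge\tau$ has $2^{jd}\ge2^{\tau d}$, and every $j<\tau$ has $\Delta_j(x)^2\ge\Delta_{\tau-1}(x)^2>\sigma^22^{(\tau-1)d}/n$.

**Lemma 5.2.** *Assume that $\xi'$ satisfies (a), and fix $x$ and $t\ge1$. Let $\tilde\jmath\in\{0,\dots,J\}$ be a random level such that*
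$$\mathbb P(\tilde\jmath=l)\le Ce^{-2d(l-\tau)}+\rho_n\qquad(\tau<l\le J),\tag{5.5}$$
$$w_j\,\mathbb P(\tilde\jmath\le j)\le Ct\qquad(0\le j<J).\tag{5.6}$$
*Then $E((\hat f_{\tilde\jmath}(x)-f(x))^2)\le Cr_n(f,x,t)$.*

*Proof.* We have $\hat f_l(x)-f_l(x)=\sigma n^{-1/2}\langle v,\xi'\rangle$ for a vector $v$ with $|v|\le C2^{ld/2}$. Its fourth moment is therefore at most $C(2^{ld}/n)^2$. The Cauchy–Schwarz inequality, (5.5) and (5.4) give
$$E\big((\hat f_{\tilde\jmath}(x)-f_{\tilde\jmath}(x))^2\big)\le C\sum_{l=0}^J\frac{2^{ld}}n\,\mathbb P(\tilde\jmath=l)^{1/2}\le C\frac{2^{\tau d}}n+C\rho_n^{1/2}\le Cr_n(f,x).$$

Now fix $i\le J$. Considering the cases $\tilde\jmath\ge i$ and $\tilde\jmath<i$, we get from (2.1) and (2.2)
$$|f_{\tilde\jmath}(x)-f(x)|\le C\Delta_i(x)+C\sum_{j<i}\Big(\frac{2^{jd}w_j}n\Big)^{1/2}\mathbf 1_{\{\tilde\jmath\le j\}}.$$
By Minkowski's inequality and (5.6), the second moment of the right side is at most $C(\Delta_i(x)^2+t2^{id}/n)$. Minimizing over $i$ finishes the proof. $\square$

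### 5.2. Upper bounds

*Proof of Theorem 3.1.* Replacing the law of $(\xi',\xi'')$ by the product of its marginals changes the risk by at most $4B^2/n$. So we may assume that $\xi'$ and $\xi''$ are independent. Clipping does not increase the error, so it suffices for (3.2) to verify (5.5) and (5.6).

Define the noiseless version of $T(P)$ by
$$H(P)=\sum_{Q\subseteq P,\ j(Q)<J}\omega_{j(Q)-j(P)}\,w_Q.$$
Fix $x$. For $0\le k<l\le J$, put
$$\hat S_{k,l}=\sum_{k\le i<l}T(Q_i(x)),\qquad S_{k,l}=\sum_{k\le i<l}H(Q_i(x)).$$

*Deviations along the cubes containing $x$.* We can write $\hat S_{k,l}=\sum_Qa_Q\langle y'_Q,y''_Q\rangle$ and $S_{k,l}=\sum_Qa_Qw_Q$. Here $a_Q$ is the sum of $\omega_{j(Q)-i}$ over those $i\in[k,l)$ for which $Q\subseteq Q_i(x)$. When such an $i$ exists, let $i(Q)$ be the largest one. Since $\omega_{m+1}\le2^{-1/2}\omega_m$, we have $a_Q\le4\omega_{j(Q)-i(Q)}\le4$. Hence
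$$\sum_Q(a_Q/4)^2\le(l-k)\sum_{m\ge0}2^{md}\omega_m^2\le2(l-k).$$
Apply (5.3) with $\Lambda$ equal to $a_Q/4$ on the $D$ coordinates of each $Q$, and to zero on those of $\theta_*$. For all $u\ge0$,
$$\mathbb P\big(|\hat S_{k,l}-S_{k,l}|>S_{k,l}/2+8D(l-k)+u\big)\le24e^{-u/24}+\rho_n.\tag{5.7}$$

*Bound for the probability of stopping late.* Let $l>\tau$. By (5.4), $S_{\tau,l}\le4$. If $\hat\jmath(x)=l$, then $\hat S_{\tau,l}\ge100D(l-\tau)$, so the event in (5.7) occurs with $k=\tau$ and $u=50D(l-\tau)$. Since $D\ge d$, this proves (5.5).

*Bound for the probability of stopping early.* Let $\nu(x)$ be the smallest $i<J$ with $H(Q_i(x))\le8\kappa$, and let $\nu(x)=J$ if there is none. Set
$$N(x)=\max\big(\{0\}\cup\{j+1-\nu(x):\ j<J,\ w_{Q_j(x)}>1\}\big),\qquad\pi_n(x)=1+N(x).$$
Then $1\le\pi_n\le J+1$. We prove (5.6) with $t=\pi_n(x)$.

Fix $j<J$ and put $h=\max(j+1-\nu(x),0)$. If $w_j\le1$, there is nothing to prove. If $1<w_j<16\kappa h$, then $w_j\le16\kappa N(x)$, which suffices. So suppose that $w_j\ge16\kappa h$.

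Let $k\le j$ and $m=j+1-k$. At least $m-h$ of the terms of $S_{k,j+1}$ exceed $8\kappa$. Also, its last term is at least $w_j$. Averaging these two lower bounds gives
$$S_{k,j+1}\ge\frac{w_j}2+4\kappa(m-h)\ge\frac{w_j}4+4\kappa m.$$
If $\hat\jmath(x)=k$, then $\hat S_{k,j+1}\le\kappa m$. The event in (5.7) then occurs with $l=j+1$ and $u=w_j/8+50Dm$. Summing over $k\le j$, we obtain
$$\mathbb P(\hat\jmath(x)\le j)\le Ce^{-w_j/192}+J\rho_n.$$
Since $w_j\le nB^2/\sigma^2$, it follows that $w_j\mathbb P(\hat\jmath(x)\le j)\le C$. This proves (5.6), and Lemma 5.2 gives (3.2).

*Bound for the exceptional set.* Let $\mathcal S$ be the family of maximal cubes $P$ with $j(P)<J$ and $H(P)\le8\kappa$. These cubes are disjoint. Let $m\ge0$ be an integer. If $N(x)>m$, then $x\in Q\subseteq P$ for some $P\in\mathcal S$ and some $Q$ with $w_Q>1$ and $j(Q)-j(P)\ge m$.

For such a pair and for $\mu\in\mathcal M(\delta,A)$,
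$$\mu(Q)\le A\,\zeta_m\,\omega_{j(Q)-j(P)}\,w_Q\,\mu(P),\qquad\text{where }\zeta_m=\sup_{i\ge m}\,(i+1)2^{-(\delta-d/2)i}.$$
Summing first over $Q$ and then over $P$ yields
$$\mu\{N>m\}\le A\zeta_m\sum_{P\in\mathcal S}H(P)\mu(P)\le8\kappa A\zeta_m.$$
Since $\delta>d/2$, the sequence $\zeta_m$ decays exponentially, which proves (3.3). The last assertion of the theorem follows from (3.2), (3.3) and $r_n(f,x,t)\le t\,r_n(f,x)$. $\square$

*Proof of Corollary 3.1.* We have $\Delta_j(x)\le M2^{-js}$. Take the largest $j\ge0$ with $2^{j(2s+d)}\le n/\pi_n(x)$. Then $2^{jd}\le n^{d/(2s_0+d)}$, so $j\le J$ for large $n$. Inserting this $j$ in (3.2) gives the result. $\square$

*Proof of Proposition 3.1.* Let $\kappa'$ be a large constant depending on $d$ and $D$. Set $\Gamma(Q)=0$ at levels $J$ and above, and define recursively
$$\Gamma(Q)=|y'_Q|^2/\kappa'-1+\sum_{Q'\text{ child of }Q}\max(\Gamma(Q'),0).$$
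Let $\mathcal T$ be the set of cubes $Q$ such that $\Gamma$ is positive at $Q$ and at all its ancestors. Let $\check\jmath(x)$ be the number of cubes of $\mathcal T$ containing $x$, and define $\check f$ by (3.1) with $\check\jmath$ in place of $\hat\jmath$.

*Verification of (5.5).* Suppose that $\check\jmath(x)=l>\tau$. The cubes of $\mathcal T$ inside $Q_\tau(x)$ form a rooted tree with $k\ge l-\tau$ nodes. Since $\Gamma(Q_\tau(x))>0$, we have $\sum|y'_Q|^2>\kappa'k$ over this tree. By (5.4), $\sum|\xi'_Q|^2\ge\kappa'k/2-1$. There are at most $2^{2^dk}$ trees with $k$ nodes and a given root. Hence (5.1) and (5.2) give
$$\mathbb P(\check\jmath(x)=l)\le\rho_n+C\sum_{k\ge l-\tau}2^{2^dk}e^{Dk/2-\kappa'k/8}.$$
This is (5.5) when $\kappa'$ is large.

*Verification of (5.6).* Put $V(Q)=\max(\Gamma(Q),0)\mathbf 1_{\{Q\notin\mathcal T\}}$. The recursion shows that $V(I)=0$ and
$$\sum_{Q'\text{ child of }Q}V(Q')\le V(Q)+1.\tag{5.8}$$
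It also shows that $|y'_Q|^2\le\kappa'(V(Q)+1)$ when $Q\notin\mathcal T$ and $j(Q)<J$. Since $w_Q\le2|y'_Q|^2+2|\xi'_Q|^2$, condition (5.6) holds with
$$t=\check\pi_n(x)=1+E\Big(\max_{j<J}V(Q_j(x))\Big).$$
Lemma 5.2 now gives (3.2).

*Bound for the exceptional set.* Fix an integer $m\ge1$ with $A2^{-\delta m}\le1/2$, and consider the descendants of a cube $P$ that lie $m$ levels below it. By (5.8), each has $V\le V(P)+m$, and the sum of their values is at most $V(P)+2^{md}$. Thus all but at most one have $V\le(V(P)+2^{md})/2$. The remaining one carries at most half of $\mu(P)$.

Let $u_j=\int\exp(V(Q_j(x))/(3m))\,\mu(dx)$. For every realization of the data, we obtain
$$u_{j+m}\le\tfrac12e^{1/3}u_j+Cu_j^{1/2},\qquad u_j\le e^{1/3}\quad(j\le m).$$
Since $e^{1/3}<2$, it follows that $\sup_ju_j\le C$. Jensen's inequality gives $\int e^{\check\pi_n/(3m)}d\mu\le CJ$, and Markov's inequality completes the proof. $\square$

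### 5.3. Lower bounds

Let $\psi_Q$ equal $2^{j(Q)d/2}$ on the left half of $Q$ in the first coordinate, $-2^{j(Q)d/2}$ on the right half, and zero elsewhere. These functions are orthonormal, and $\psi_Q$ is constant on each child of $Q$.

*Proof of Theorem 3.2.* This is the two-point argument of Lepski (1990) and Brown and Low (1996), applied at a fixed scale. Let $u=2^{d+3}t$, let $j$ be the smallest integer with $2^{jd}\ge e^u$, and let $Q$ have level $j$. Put $f_1=(u/n)^{1/2}\psi_Q$ and $a=(u2^{jd}/n)^{1/2}$. If $c$ is small and $n$ is large, then $a\le1$ and $j<J$. For $x\in Q$,
$$r_n(f_1,x)\le2^{(j+1)d}/n=a^2/(8t),\qquad r_n(0,x)=1/n.$$

Let $\mathcal E=\{|\tilde f(x)-f_1(x)|<a/2\}$. If $\mathbb P_{f_1}(\mathcal E)\le1/2$, the risk under $f_1$ is at least $a^2/8\ge t\,r_n(f_1,x)$. Otherwise, the Cauchy–Schwarz inequality gives $\mathbb P_0(\mathcal E)\ge e^{-u}/4$, because the likelihood ratio has second moment $e^u$. The risk under $0$ is then at least $a^2e^{-u}/16\ge t/n$.

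So one of the two functions has ratio at least $t$ on half of $Q$. This set has measure at least $2^{-d-1}e^{-u}$. $\square$

*Proof of Theorem 3.3.* One construction serves for both parts. In (i), set $\eta=1$, and choose an integer $k$ and a power of two $b$ with
$$2^{k\delta}\le b,\qquad b^2\le2^{kd-1}.$$
This is possible because $\delta<d/2$. In (ii), take $k=1$ and $b=2^d$.

Let $\mathcal J$ be the set of multiples $j$ of $k$ with $n^{1/2}\le2^{jd}\le n^{3/4}$. Its cardinality $L$ is of order $\ln n$. Put
$$\gamma=L^{-1/2},\qquad\ell=\ln(1/\gamma),\qquad t=\eta^2\ell/2.$$
Then $t$ is of order $\ln\ln n$.

*A random measure.* Start by retaining $I$. Split the $2^{kd}$ descendants that lie $k$ levels below a retained cube into $b$ fixed groups of equal size. Retain one cube from each group, uniformly and independently. Continue down to level $\max\mathcal J$, and let $\mu$ be uniform on the union of the last retained cubes.

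Between consecutive levels that are multiples of $k$, the mass of a cube decreases by a factor of at least $b$. Hence $\mu\in\mathcal M(\delta,A)$ in (i), with $A=2^{2k\delta}$. In (ii), all cubes are retained and $\mu=\mathrm{Leb}$.

*A random function.* Mark each retained cube with level in $\mathcal J$ independently with probability $\gamma$. Call the maximal marked cubes *selected*. With independent uniform signs $\varsigma_Q$, set
$$F=(t/n)^{1/2}\sum_{Q\text{ selected}}\varsigma_Q\psi_Q.$$
The selected cubes are disjoint, so $|F|\le1$ for large $n$. If $x$ lies in a selected cube of level $j$, then $F$ is constant on $Q_{j+1}(x)$. Therefore
$$|F(x)|\ge n^{-1/4},\qquad r_n(F,x)\le2^dF(x)^2/t.\tag{5.9}$$

*The extra noise in (ii).* Let $Z=\sqrt n\,F$. For all real $y$,
$$1+\gamma(\cosh y-1)\le e^{y^2/\ell}.$$
Indeed, for $|y|\ge\ell$ the left side is at most $e^{|y|}$. For $|y|\le\ell$, the monotonicity of $(\cosh y-1)/y^2$ in $|y|$ gives $\gamma(\cosh y-1)\le y^2/\ell^2\le y^2/\ell$.

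Let $g\in\mathbb L_2(I)$ and $v_Q=\int g\psi_Q$. Conditionally on the coarser levels, the cubes of a given level contribute independently to $\int gZ$. Each contribution is either zero or has exponential moment $1+\gamma(\cosh(\sqrt t\,v_Q)-1)\le e^{\eta^2v_Q^2/2}$. Successive conditioning and Bessel's inequality give $E(e^{\int gZ})\le e^{\eta^2\|g\|_2^2/2}$.

*Comparison with the null law.* Let $\mathbb P_0$ be the law of the data when $f=0$, with noise $dW$ in (i) and $dW+Z\,dx$ in (ii).

Consider also the following experiment. Draw $(\mu,F)$. Given this pair, draw independently a point $X$ from $\mu$ and data $Y$ from (3.4) with $f=F$. The marginal law of $X$ is Lebesgue measure. Let $\mathbb P_x$ be the law of $Y$ given $X=x$. We claim that, for large $n$ and every event $\mathcal E$,
$$\mathbb P_x(\mathcal E)^2\le n^{1/8}\,\mathbb P_0(\mathcal E).\tag{5.10}$$

In (ii), $\mathbb P_x=\mathbb P_0$, so this is clear. In (i), we bound the second moment of the likelihood ratio through an intersection of random trees, in the spirit of Arias-Castro *et al.* (2008).

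Conditioning on $X=x$ forces the cubes containing $x$ to be retained and leaves all other choices unchanged. Take two independent copies $F,F'$ of the conditioned construction, and let $\mathcal N$ count the cubes retained in both. A cube selected in both must be marked in both. Averaging over signs and then over marks, and using $e^t\le1/\gamma$, we get
$$E_0\Big(\big(d\mathbb P_x/d\mathbb P_0\big)^2\Big)=E\big(e^{n\int FF'}\big)\le E\big((1+\gamma^2e^t)^{\mathcal N}\big)\le E(e^{\gamma\mathcal N}).$$

At most $J+1$ common cubes contain $x$. Each of them, together with the common cubes that branch off from it away from $x$, is dominated by a Galton–Watson tree with offspring law $\mathrm{Bin}(b,b2^{-kd})$. These trees are independent, and the offspring mean is at most $1/2$.

Let $\varphi_i$ be the expectation of $\exp(\gamma\times\text{size})$ for such a tree cut at depth $i$. Then $\varphi_0=e^\gamma$ and $\varphi_{i+1}\le\exp(\gamma+(\varphi_i-1)/2)$. For large $n$ we have $e^{3\gamma}\le1+4\gamma$, and induction gives $\varphi_i\le e^{3\gamma}$. Thus
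$$E(e^{\gamma\mathcal N})\le e^{3\gamma(J+1)}=e^{O(\sqrt{\ln n})}\le n^{1/8}.$$
The Cauchy–Schwarz inequality now gives (5.10).

*Conclusion.* Suppose first that the risk under $\mathbb P_0$ is at least $n^{-3/4}=n^{1/4}r_n(0,x)$ on a set of Lebesgue measure at least $1/4$. In (ii), this is the first alternative. In (i), it gives (3.5) with $f=0$ and $\mu=\mathrm{Leb}$.

Otherwise, Markov's inequality and (5.10) show that, on a set of points $x$ of measure at least $3/4$,
$$\mathbb P_x\big(|\tilde f(x)|\ge n^{-1/4}/2\big)\le2n^{-1/16}.$$
Moreover, $X$ lies in a selected cube with probability $1-(1-\gamma)^L$, which tends to $1$. So the event
$$\{X\text{ lies in a selected cube and }|\tilde f(X)|<n^{-1/4}/2\}$$
has probability at least $3/4-o(1)$. Its conditional probability given $(\mu,F,X)$ is therefore at least $1/2$ with probability at least $1/2-o(1)$. Whenever that happens, (5.9) gives
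$$\mathcal R(\tilde f,F)(X)\ge F(X)^2/8\ge2^{-d-3}\,t\,r_n(F,X).$$
By Fubini's theorem, some realization of $(\mu,F)$ satisfies (3.5). $\square$

### 5.4. Applications

*Proof of Proposition 4.1.* We use Theorem 2 of Merlevède *et al.* (2009), in the following stationary form. Let $(U_i)$ be centered and bounded by $M_0$, with strong mixing coefficients at most $e^{-2cm}$ for all $m\ge1$. Put $\mathsf v^2=\operatorname{Var}(U_0)+2\sum_{m\ge1}|\operatorname{Cov}(U_0,U_m)|$. There are $C_1,C_2>0$, depending only on $c$, such that for $n_1\ge2$ and $0<\lambda<1/(C_1M_0(\ln n_1)^2)$,
$$\ln E\exp\Big(\lambda\sum_{i=1}^{n_1}U_i\Big)\le\frac{C_2\lambda^2(n_1\mathsf v^2+M_0^2)}{1-C_1\lambda M_0(\ln n_1)^2}.\tag{5.11}$$
The mixing condition follows from (A4) and $\alpha_m\le1/4$.

*Bound for the covariances.* For functions $g_1,g_2$ and $m\ge1$, write
$$\mathsf c_m(g_1,g_2)=\operatorname{Cov}\big(\bar Y_0g_1(X_0),\bar Y_mg_2(X_m)\big).$$
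By (A1) and (A2), $E(Y_0^8)\le C$. Hölder's inequality and (A3) then give $|\mathsf c_m(g_1,g_2)|\le C\|g_1\|_{4/3}\|g_2\|_{4/3}$.

Let $\|g\|_2=1$ and $g_1=g\mathbf 1_{\{|g|\le u\}}$. Then $\|g-g_1\|_{4/3}\le u^{-1/2}$. Davydov's (1968) inequality bounds a covariance at lag $m$ by $C\alpha_m^{1/2}$ times the product of the two $\mathbb L_4$ norms, so $|\mathsf c_m(g_1,g_1)|\le Cu^2\alpha_m^{1/2}$. Taking $u=e^{bm/5}$ gives
$$|\mathsf c_m(g,g)|\le C\big(u^2\alpha_m^{1/2}+u^{-1/2}\big)\le Ce^{-bm/10}.$$
Also $E(Y_0^2g(X_0)^2)\le C$, because $\epsilon_0$ is independent of $X_0$. By homogeneity, for every $g$ the variables $U_i=\bar Y_ig(X_i)-E(\bar Y_0g(X_0))$ satisfy $\mathsf v^2\le C\|g\|_2^2$.

*Verification of (a).* Let $|v|_\infty\le2\ln n$, and let $g$ be the function with coefficient vector $v$. Then $\|g\|_2=|v|$ and $\|g\|_\infty\le C2^{Jd/2}|v|_\infty$. We may thus take
$$M_0=C\sqrt n\,(\ln n)^{-7/2}\min(|v|,\ln n).$$
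Let $\sigma\ge1$ and $\lambda=\sqrt n/(\sigma n_1)$. The rounding and truncation errors satisfy
$$\Big|\langle v,\xi'\rangle-\lambda\sum_{i=1}^{n_1}U_i\Big|\le\sqrt n\,\Big(2pn^{-2}\ln n+\|g\|_\infty E\big(|Y_0|\mathbf 1_{\{|Y_0|>\ln n\}}\big)\Big).$$
By (A1) and (A2), the right side is at most $\ln2$ for large $n$.

Furthermore, $\lambda M_0(\ln n)^2\le C(\ln n)^{-1/2}$ and $M_0^2\le Cn|v|^2$. So (5.11) gives $E(e^{\langle v,\xi'\rangle})\le2\exp(C|v|^2/\sigma^2)$. This is (a) when $\sigma$ is large enough. By stationarity, $\xi''$ has the same law as $\xi'$.

*Verification of (b).* For large $n$, every coordinate of $\hat\theta'$ and $\hat\theta''$ is a multiple of $n^{-2}$ in $[-n,n]$. Each vector therefore takes at most $(3n^3)^p$ values. This number is $e^{o(n)}$, since $p\le qn/(\ln n)^9$.

The two blocks of observations are at least $n/3$ apart. Summing the mixing inequality over all pairs of values bounds the total variation distance in (b) by $e^{o(n)}Ke^{-bn/3}$. This is at most $1/n$ for large $n$. $\square$

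*Proof of Proposition 4.2.* The preceding proof applies with $Y_i=1$. Indeed, the coefficients of $f$ are the expectations of $\Phi(X_0)$ and $\Psi_Q(X_0)$, and the bound $f\le B$ replaces the uniformity of $X_0$ in the moment estimates. It also applies to $(X_i^o)$, which inherits (A3) and (A4).

So Theorem 3.1 and Corollary 3.1 hold for $\hat f$ and $\hat f^o$, with functions $\pi_n^{(1)}$ and $\pi_n^{(2)}$. The function $\pi_n(x)=\max(\pi_n^{(1)}(x),\pi_n^{(2)}(x^o))$ has exponential tails under Lebesgue measure. By (B),
$$|\hat g(x)-g(x)|\le c_0^{-1}|\hat f(x)-f(x)|+Bc_0^{-2}|\hat f^o(x^o)-f^o(x^o)|.$$
Squaring and taking expectations gives the result. $\square$

## References

Alpert, B.K. (1993). A class of bases in $L^2$ for the sparse representation of integral operators, *SIAM J. Math. Anal.*, 24, 246–262.

Arias-Castro, E., Candès, E.J., Helgason, H. and Zeitouni, O. (2008). Searching for a trail of evidence in a maze, *Ann. Statist.*, 36, 1726–1757.

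Banerjee, B. and Sarkar, S. (2026). Training neural networks to be locally adaptive, arXiv:2611.22198.

Bertin, K. and Klutchnikoff, N. (2017). Pointwise adaptive estimation of the marginal density of a weakly dependent process, *J. Statist. Plann. Inference*, 187, 115–129.

Bickel, P.J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates, *Sankhyā A*, 50, 381–393.

Brown, L.D. and Low, M.G. (1996). A constrained risk inequality with applications to nonparametric functional estimation, *Ann. Statist.*, 24, 2524–2535.

Cai, T.T. (1999). Adaptive wavelet estimation: a block thresholding and oracle inequality approach, *Ann. Statist.*, 27, 898–924.

Cai, T.T. and Low, M.G. (2005). Nonparametric estimation over shrinking neighborhoods: superefficiency and adaptation, *Ann. Statist.*, 33, 184–213.

Chesneau, C. and Navarro, F. (2017). On the pointwise mean squared error of a multidimensional term-by-term thresholding wavelet estimator, *Comm. Statist. Theory Methods*, 46 (11).

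Davydov, Y.A. (1968). Convergence of distributions generated by stationary stochastic processes, *Theory Probab. Appl.*, 13, 691–696.

Donoho, D.L. (1997). CART and best-ortho-basis: a connection, *Ann. Statist.*, 25, 1870–1911.

Donoho, D.L. and Johnstone, I.M. (1994). Ideal spatial adaptation by wavelet shrinkage, *Biometrika*, 81, 425–455.

Gach, F., Nickl, R. and Spokoiny, V. (2013). Spatially adaptive density estimation by localised Haar projections, *Ann. Inst. H. Poincaré Probab. Statist.*, 49, 900–914.

Goldenshluger, A. and Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression, *Math. Methods Statist.*, 6, 135–170.

Hall, P., Kerkyacharian, G. and Picard, D. (1999). On the minimax optimality of block thresholded wavelet estimators, *Statist. Sinica*, 9, 33–50.

Hsu, D., Kakade, S.M. and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors, *Electron. Commun. Probab.*, 17, no. 52.

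Ingster, Yu.I. and Suslina, I.A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer, New York.

Lepski, O.V. (1990). On a problem of adaptive estimation in Gaussian white noise, *Theory Probab. Appl.*, 35, 454–466.

Lepski, O.V., Mammen, E. and Spokoiny, V.G. (1997). Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors, *Ann. Statist.*, 25, 929–947.

Merlevède, F., Peligrad, M. and Rio, E. (2009). Bernstein inequality and moderate deviations under strong mixing conditions, *High Dimensional Probability V*, IMS Collections, 5, 273–292.

Page, E.S. (1954). Continuous inspection schemes, *Biometrika*, 41, 100–115.

Ročková, V. and Rousseau, J. (2021). Ideal Bayesian spatial adaptation, arXiv:2105.12793.

Xu, Z., Cai, Y. and Tan, Y.S. (2026). On stopping rules and spatial adaptation for CART, arXiv:2608.15649.
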